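# One Absorbing State Can Switch Off Emergent Exploration: An Exponential Lower Bound for Low-Rank Tabular SGCRL

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastankhah et al. [1] attribute exploration in Single-Goal Contrastive Reinforcement Learning (SGCRL) to pruning: the critic lowers the goal similarity of states on failed trajectories. They leave open whether tabular SGCRL has polynomial sample complexity. We prove an exponential lower bound for their lookup-table model. The environment is deterministic, with two actions, $O(L^7)$ states, discount $1-L^{-6}$, and a goal within $L$ steps of the start. With probability at least $0.9$, SGCRL misses the goal for $\exp(\Omega(\sigma^2L/(d\log L)))$ episodes, where $d$ is the representation dimension and $\sigma$ is the initialization noise. We assume $L\ge d^2/\sigma^4$, small $\sigma\log L$, batches of size at least 128, and step sizes at most $L^{-20}$. Each episode's temperature, the replay distribution, and the amount of training may be chosen adaptively. The cause is that one absorbing state receives all of the pruning. Until the goal is found, every other state keeps similarity close to 1, however often it is visited.

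## 1 Introduction

SGCRL [2] solves hard goal-reaching tasks while always commanding the same goal. Bastankhah et al. [1] explain this through its representations. All states initially resemble the goal, and the actor moves toward those that resemble it most. Contrastive updates then remove the resemblance from states that have been tried. Their Theorem 2 describes this effect for disjoint positive pairs in high dimension. They report it empirically on trajectories, liken it to the optimism of R-MAX [3], and propose polynomial sample complexity as future work.

We ask how far this account can be strengthened: *must repeated failure prune the states that were visited, and must SGCRL then find the goal in polynomial time?*

Both answers are negative for the tabular model of [1] in a regime of low dimension, small initialization noise, small steps, and long episodes (Assumption 1). Suppose that failed episodes leave an acyclic maze through a long corridor and end in an absorbing state. We show that **the absorbing state is the only state that gets pruned** (Theorem 1). All other well-trained states merge near one point, and this point looks more like the goal than many unvisited states do. We then build a maze in which **no schedule of per-episode temperatures finds the goal in polynomially many episodes** (Theorem 2).

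Both results concern the actual minibatch iteration, constant step sizes included, on data that the actor collects itself. We do not assume that the critic has converged.

## 2 Related Work

Contrastive RL [4] learns goal-conditioned values with the InfoNCE loss, and SGCRL [2] is its single-goal variant. The closest analysis is [1]. Later work identifies other weaknesses of contrastive critics. Li et al. [5] derive a bias caused by termination on failure, and remark that an absorbing failure outcome would need special handling among the negatives. Singh and Aphale [6] find that accurate goal retrieval can coexist with poor action ranking. We know of no earlier lower bound on goal discovery by SGCRL with a tuned temperature.

Combination locks are the classical hard instances for undirected exploration [7, 8]. At a fixed temperature $\tau$ they apply to SGCRL immediately, because unit-norm representations give each of two actions probability at least $1/(1+e^{2/\tau})$. For a lock of length $L$, this argument says nothing once $\tau\le1/\log L$. The learned representations control behavior at these lower temperatures, so our proof has to follow their dynamics.

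The geometry that emerges is a form of *minority collapse* [9], which Nguyen et al. [10] establish for minimizers of contrastive losses with a dominant class. A description of minimizers cannot determine goal similarity. The loss is rotation invariant and the unvisited goal does not appear in it, so we must identify the orientation that training selects. Our proof borrows the sign change used for consensus on signed networks [11] and the invariance of spherical caps under attractive dynamics (see, e.g., [12]).

## 3 Preliminaries

**Problem setup.** The environment has deterministic transitions $p(s,a)$, a fixed start state, and a goal $g$. Episodes last $H$ steps.

**Tabular SGCRL.** Following [1, Section 5], each state has a unit vector $\psi(s)\in\mathbb R^d$, initialized as

$$\psi^0(s)=\frac{\mathbf x+\sigma\xi_s}{|\mathbf x+\sigma\xi_s|},\qquad \xi_s\overset{\text{iid}}{\sim}\mathcal N(0,I_d/d).$$

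Here $\mathbf x$ is the shared seed, scaled to unit length. The goal similarity of $s$ is $u(s)=\psi(s)\cdot\psi(g)$. The actor plays

$$\pi(a\mid s)\propto\exp\big(u(p(s,a))/\tau\big).$$

The temperature $\tau\in[0,\infty]$ is fixed within an episode. The value $\tau=0$ means greedy play with uniform tie-breaking.

Between episodes, the critic makes finitely many updates. Update $k$ draws $N$ independent pairs $(s_i,f_i)$. For each pair, it draws a past episode from a replay distribution, a uniform time $j\in\{0,\dots,H-1\}$, and an offset $\Delta\ge1$ with law $\mathrm{Geom}(1-\gamma)$. The pair consists of the states at times $j$ and $\min(j+\Delta,H)$. The backward InfoNCE loss is

$$\mathcal L=-\frac1N\sum_i\log p_{ii},\qquad p_{ji}=\frac{e^{\psi(s_j)\cdot\psi(f_i)}}{\sum_l e^{\psi(s_l)\cdot\psi(f_i)}}.$$

Each $\psi(s)$ is replaced by $\psi(s)-\eta_k\nabla_{\psi(s)}\mathcal L$ and renormalized. A superscript $k$ denotes a value after $k$ updates. Temperatures, replay distributions, batch sizes, step sizes, and numbers of updates may all depend on the history.

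**Exposure.** Let $w_k(s)$ be the probability that an episode drawn at update $k$ visits $s$. Put

$$h_k=\eta_k/H,\qquad t_k=\sum_{j<k}h_j,\qquad T^k(s)=\sum_{j<k}h_jw_j(s).$$

We call $T^k(s)$ the *exposure* of $s$. For a state visited at most once per episode, it measures the training that the state has received.

## 4 A single state can absorb the exploration signal

This section states the two results and explains their mechanisms. Appendix A contains the proofs. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 4.1 The critic prunes only the absorbing state

**Definition 1.** A *maze with a slide* has states $M\cup Y\cup\{b,g\}$.

- The maze $M$ contains the start and has at most $L$ states. Its internal transitions are acyclic, and its other transitions lead to $y_1$ or $g$.
- On the slide $Y=\{y_1,\dots,y_m\}$, every action follows $y_1\to\dots\to y_m\to b$.
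- The pit $b$ and the goal $g$ are absorbing.

We write $X=M\cup Y$.

**Assumption 1.** For a sufficiently small absolute constant $c_0$, the integers $d\ge2$ and $L\ge3$ and the noise scale $\sigma>0$ satisfy

$$L\ge d^2/\sigma^4,\qquad \sigma\log L\le c_0.$$

Moreover, $\gamma=1-L^{-6}$, $m=L^7$, and $H\ge10^5m$. Every update has $N\ge128$ and $0\le\eta_k\le L^{-20}$.

For large $L$, this allows every $2\le d\le L^{1/4}$ and every $\sigma\in[L^{-1/8},c_0/\log L]$.

**Theorem 1 (Only the pit is pruned).** *Consider any maze with a slide under Assumption 1. There is a threshold $T^\star=\Theta(\log L)$ for which the following holds with probability at least $0.95$. For some unit vector $\mathbf x^\star$ with $|\mathbf x^\star-\mathbf x|\le C\sigma^2\log L$, all $s\in X$, and all $k$ before the first visit to $g$:*

*(a) $u^k(s)\ge1-C\sigma^2\log L$.*

*(b) If $T^k(s)\ge T^\star$, then*

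$$|\psi^k(s)-\mathbf x^\star|\le CL^{-2},\qquad |\psi^k(b)+\mathbf x^\star|\le CL^{-2},\qquad u^k(b)\le-1+C\sigma^2\log L.$$

*(c) $|\psi^k(s)-\psi^0(s)|\le C\,(T^k(s)+L^{-4})$.*

The pit dominates the replay data, so it repels every other visited state. This repulsion is mutual, but it acts on one vector on the pit's side and is divided among at least $m$ vectors on the other side. The pit therefore crosses the sphere before the other states have moved appreciably. From the opposite pole, its repulsion holds them together near their initial position.

Every failed episode visits the whole slide, yet no slide state is pruned. Thus the orthogonality conclusion of [1, Theorem 2] does not extend from disjoint pairs to general trajectory data.

### 4.2 No temperature schedule restores exploration

**Theorem 2 (Exponential lower bound).** *For all $d,\sigma,L$ in Assumption 1, there is a two-action maze with a slide whose goal is reachable within $L$ steps and which has the following property. Every run of tabular SGCRL satisfying Assumption 1 fails, with probability at least $0.9$, to visit the goal in its first*

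$$\left\lfloor\exp\!\left(\frac{c\,\sigma^2L}{d\log L}\right)\right\rfloor$$

*episodes.*

The exponent is always at least $c\sqrt L/\log L$. The number of states, the effective horizon $1/(1-\gamma)$, and the smallest allowed $H$ are polynomial in $L$. The optimal discounted occupancy of the goal is at least $\gamma^L\ge1-L^{-5}$. Polynomial sample complexity is therefore impossible in this regime.

For fixed $d$ and $\sigma=c_0/\log L$, the bound is $\exp(\Omega(L/\log^3L))$. Uniformly random actions need at most $2^L$ episodes in expectation. On this family, SGCRL improves on them by at most a polylogarithmic factor in the exponent.

The maze is a lock with three parts.

1. In the first part, a wrong action leads straight to the slide. After training, both actions have almost equal scores, so passing requires a very low temperature.
2. The middle part delays the agent until the first part has been trained, however slowly the critic learns.
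3. The last part contains an unvisited state that scores below the slide. Entering it requires a much higher temperature.

The first episode to enter that state would have to meet both temperature requirements.

## 5 Conclusion

Contrastive learning separates states, but it need not move most of them away from the goal. In our environments one state does nearly all of the moving. Familiar states then outrank some unvisited ones, the analogy with R-MAX breaks down, and goal discovery takes exponentially long. A polynomial guarantee must exclude these environments, change the algorithm, or use parameters outside Assumption 1.

**Limitations.** We have not optimized the exponents, and the experimental discount and learning rate of [1] lie outside Assumption 1. We do not cover $d^2/\sigma^4>L$, a separate state–action encoder, a learned logit scale, or neural networks. The construction also requires that time spent in the pit be stored for replay.

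## Appendix A: Theoretical results

Set $\kappa=8\sigma\sqrt{\log L}$. No constant below depends on $c_0$, which is chosen last. Decreasing $c_0$ makes $\sigma$ and $\kappa$ small and $L$ large. We repeatedly use

$$L^{-1/2}\le\sigma^2/d\le\kappa^2\le64c_0\sigma.$$

We freeze the table when the goal is first visited, so all training data come from failed episodes. An unvisited state has zero gradient. In particular, $\mathbf z=\psi(g)$ is constant. Expectations of single updates are conditional on the past, and we abbreviate $w_k(s)$ to $w_s$.

### A.1 InfoNCE updates as a consensus process

Let $E_{ss'}$ denote a matrix unit. Differentiating the loss gives $-\nabla_{\psi(s)}\mathcal L=\sum_{s'}(\hat A-\hat R)_{ss'}\psi(s')$, where

$$\hat A=\frac1N\sum_i(1-p_{ii})(E_{s_if_i}+E_{f_is_i}),\qquad \hat R=\frac1N\sum_{j\ne i}p_{ji}(E_{s_jf_i}+E_{f_is_j}).$$

We now reverse the sign of the pit. The *nodes* are $X\cup\{b\}$, with vectors $\psi_s=\psi(s)$ for $s\in X$ and $\psi_b=v:=-\psi(b)$. Let $\hat W$ be $\hat A-\hat R$ with the entries between $X$ and $b$ negated. It is symmetric, and $\sum_{i,j}|\hat W_{ij}|\le4$. Each node is updated to the normalization of $\psi_i+\eta\sum_j\hat W_{ij}\psi_j$. Expanding the normalization gives

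$$\psi_i'=\psi_i+\eta G_i+O(\eta^2|G_i|),\qquad G_i=\sum_j\hat W_{ij}\big(\psi_j-(\psi_i\cdot\psi_j)\psi_i\big).\tag{1}$$

Define $A=H\,\mathbb E\hat A$, $R=H\,\mathbb E\hat R$, $W=H\,\mathbb E\hat W$, $U=A+R$, and $\lambda_s=W_{sb}$. Then $H\,\mathbb E|\hat W_{ij}|\le U_{ij}$. We write

$$\dot\psi_i=\sum_jW_{ij}\big(\psi_j-(\psi_i\cdot\psi_j)\psi_i\big),$$

so that $\mathbb E[\eta G_i]=h\dot\psi_i$. A dot over a function of the table denotes its derivative along this vector field.

**Lemma 1 (Interaction weights).** *For $s,s'\in X$,*

$$\frac{w_s}{20}\le\lambda_s\le9w_s,\qquad \sum_jA_{sj}\le2w_s,\qquad \sum_jU_{sj}\le11w_s,$$

$$\sum_{j\in X}R_{sj}\le\frac{\lambda_s}{250},\qquad U_{ss'}\le2L^{-6}\min(w_s,w_{s'}).$$

*If $|\psi_s-\mathbf x|\le2\kappa$ for all $s\in X$, then $\sum_{y\in Y}|\lambda_y-\bar\lambda|\le C\kappa m$ for some $\bar\lambda\in[0,9]$.*

*Proof.* The matrices $A$ and $R$ are obtained by adding their transposes to

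$$A^\to_{ss'}=H\,\mathbb E\big[(1-p_{11})\mathbf 1\{s_1=s,f_1=s'\}\big],\qquad R^\to_{ss'}=H\,\mathbb E\sum_{j\ge2}p_{j1}\mathbf 1\{s_j=s,f_1=s'\}.$$

An episode visits each $s\in X$ at most once. If it does so at time $j$, then $s$ is its sampled future with probability $(1-\gamma^j)/H$. Hence $\Pr(s_1=s)=w_s/H$ and $\Pr(f_1=s)=\nu_s/H$, where

$$\nu_s\le w_s,\qquad w_{y_j}=1,\qquad \nu_{y_j}\ge1-\gamma^j.$$

A sampled anchor or future lies in $X$ with probability at most $|X|/H\le1.1\cdot10^{-5}$.

Every $p_{ji}$ lies in $[e^{-2}/N,e^2/N]$. Since $s_2,\dots,s_N$ are independent of $(s_1,f_1)$ and $N\ge128$,

$$0.13\,w_s\le R^\to_{sb}\le e^2w_s,\qquad 0.94\,\nu_s\le\Big(1-\frac{e^2}N-\frac{e^2|X|}H\Big)\nu_s\le R^\to_{bs}\le\nu_s.$$

The pit is absorbing, so $A^\to_{bs}=0$ and $\lambda_s=R^\to_{sb}+R^\to_{bs}-A^\to_{sb}$. For $s\in M$ we have $A^\to_{sb}\le\gamma^mw_s$. On the slide, $A^\to_{y_jb}\le\gamma^{m-j}$. Considering $j\ge m/2$ and $j<m/2$ separately gives

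$$\lambda_{y_j}\ge0.13+0.94(1-\gamma^j)-\gamma^{m-j}\ge0.07-\gamma^{m/2}.$$

Since $\gamma^{m/2}\le e^{-L/2}$, the bounds on $\lambda_s$ follow.

Next, $\sum_jA_{sj}\le w_s+\nu_s$ and $R_{ss'}\le2e^2w_sw_{s'}/H$. Two states of $X$ occur in at most one order in an episode, so $A_{ss'}\le(1-\gamma)\min(w_s,w_{s'})$. These estimates give the other four bounds.

For the last claim, replace every vector in $X$ by $\mathbf x$. Each softmax weight changes by a factor $1+O(\kappa)$. After the replacement, $R^\to_{yb}=a_1$ and $R^\to_{by}=a_2\nu_y$, with $a_1,a_2$ independent of $y\in Y$. Thus

$$|\lambda_{y_j}-a_1-a_2|\le C\kappa+\gamma^j+\gamma^{m-j}.$$

Sum over $j$ and use $L^6\le\kappa m$. ∎

### A.2 Attraction dominates within a spherical cap

Let $W^+$ equal $A$ on $X\times X$, with $W^+_{sb}=W^+_{bs}=\lambda_s$ and $W^+_{bb}=0$. Let $W^-$ equal $R$ on $X\times X$ and zero elsewhere. Off the diagonal, $W=W^+-W^-$. For $S\in\{X,Y\}$, define

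$$D_S=\sum_{i,j}W^+_{ij}(1-\psi_i\cdot\psi_j),\qquad I_S=\sum_{i,j}W_{ij}(1-\psi_i\cdot\psi_j)\psi_i,$$

where both sums run over $S\cup\{b\}$. By symmetry of $W$, the sum $Z$ of all node vectors satisfies $\dot Z=I_X$.

**Lemma 2 (Dissipation).** *In (i) and (ii), the indices $i,j$ range over $S\cup\{b\}$.*

*(i) We have $\sum W_{ij}|\psi_i-\psi_j|^2\ge D_S\ge\frac1{20}\sum_{s\in S}w_s|\psi_s-v|^2$. For $q\in\{1,2\}$,*

$$\sum U_{ij}|\psi_i-\psi_j|^q\le C\sum_{s\in S}w_s|\psi_s-v|^q.$$

*(ii) We have $|I_S|\le1.01D_S$. If $|\mathbf a|\le1$ and $\psi_i\cdot\mathbf a\ge1/2$ for all $i$, then $I_S\cdot\mathbf a\ge0.49D_S$.*

*(iii) Let $|\mathbf a|=1$ and $\beta_j=1-\psi_j\cdot\mathbf a$. For any node with $\beta_i\le1$,*

$$\dot\beta_i\le\sum_jW^+_{ij}(\beta_j-\beta_i)+\sum_jW^-_{ij}(3\beta_i+\beta_j).$$

*Proof.* The terms involving $b$ give $D_S\ge\sum_{s\in S}\lambda_s|\psi_s-v|^2$. The triangle inequality through $v$ and Lemma 1 give the bound on $U$. They also give

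$$\sum W^-_{ij}(1-\psi_i\cdot\psi_j)\le2\sum_{s\in S}\frac{\lambda_s}{250}|\psi_s-v|^2\le\frac{D_S}{100}.$$

Parts (i) and (ii) follow.

For (iii), consider $(\psi_j-(\psi_i\cdot\psi_j)\psi_i)\cdot\mathbf a$. It is at least $\beta_i-\beta_j$ because $\psi_i\cdot\mathbf a\ge0$. It is also the inner product of the projections of $\psi_j$ and $\mathbf a$ orthogonal to $\psi_i$. Its absolute value is therefore at most $|\psi_j-\psi_i|\,|\mathbf a-\psi_i|\le3\beta_i+\beta_j$. ∎

Call $Y\cup\{b\}$ the *core*, and let $\bar\psi$ be the mean of its node vectors. Put

$$\rho_i=|\psi_i-\bar\psi|,\qquad \Phi=\sum_{i\in\text{core}}\rho_i^2,\qquad Q=\sqrt\Phi+\sqrt m\,\rho_b.$$

We have $\sum_{y\in Y}|\psi_y-v|^2=\Phi+(m+1)\rho_b^2$. Lemma 1 gives $\sum_{y\in Y}U_{sy}^2\le22L^{-6}$ for $s\in M$. By Lemma 2(i) and Cauchy–Schwarz,

$$D_Y\ge\frac{Q^2}{40},\qquad \sum_{s\in M}\sum_{j\in\text{core}}U_{sj}\rho_j\le CL^{-2}\sqrt\Phi+11L\rho_b\le CL^{-2}Q.\tag{2}$$

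### A.3 Minibatch errors stay small for all time

With a constant step size, errors could in principle accumulate over exponentially many updates. We exclude this by bounding the expected total motion of the table.

Let $\perp$ denote projection orthogonal to $\mathbf x$. Fix an absolute constant $c_1\in(0,1)$ such that

$$\Pr\big(|\psi^0(s)^\perp|\ge c_1\sigma\big)\ge0.99.\tag{3}$$

It exists uniformly in $d\ge2$. Indeed, $d|\xi_s^\perp|^2$ is chi-squared with $d-1$ degrees of freedom, and $\Pr(|\mathbf x+\sigma\xi_s|>2)\le\sigma^2$.

Put $f^\star=\sqrt{1-c_1^2\sigma^2/4}$, and let $k_1$ be the first $k$ with $v\cdot\mathbf x>f^\star$. Let $k^\dagger$ be the first $k$ at which either

- $k<k_1$ and $t_k>1$, or
- $k\ge k_1$ and some node has $\psi_i\cdot\mathbf x<1/2$.

Both are stopping times and may be infinite. Define $\Lambda=\sum_{s\in X}w_s|\psi_s-v|$.

**Lemma 3 (Finite total motion).** $\ \mathbb E\sum_{k<k^\dagger}h_k\Lambda^k\le CL^{12}$.

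*Proof.* Updates before $\min(k_1,k^\dagger)$ contribute at most $Cm$. For $k_1\le k<k^\dagger$, consider

$$P=\sum_{s\in M}\rho_s+L^{-1}\sqrt\Phi,\qquad J=\sum_{s\in M}w_s\rho_s,\qquad \Gamma=\sum_{s\in M}\sum_jU_{sj}\rho_j.$$

The function $P$ is also defined off the sphere. It changes by at most three times the sum of the displacements of the nodes. Lemma 1 and (2) give $\Gamma\le2L^{-5}J+CL^{-2}Q$.

First replace (1) by the linear step $\psi_i\mapsto\psi_i+\eta\sum_j\hat W_{ij}(\psi_j-\psi_i)$. We bound its effect on $P$ in three parts.

*Motion of the maze.* The new distance from $s\in M$ to the old mean is at most

$$\Big(1-\eta\sum_{j\ne s}\hat W_{sj}\Big)\rho_s+\eta\sum_{j\ne s}|\hat W_{sj}|\rho_j.$$

Since $\sum_{j\ne s}W_{sj}\ge w_s/25$, the expected total change is at most $h(\Gamma-J/25)$.

*Interactions within the core.* These preserve $\bar\psi$ by symmetry. With sums over the core, they change $\Phi$ by at most

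$$-\eta\sum\hat W_{ij}|\psi_i-\psi_j|^2+4\eta^2\sum|\hat W_{ij}|\,|\psi_i-\psi_j|^2.$$

By Lemma 2(i), the expectation is at most $-hD_Y/2$. Concavity of the square root, (2), and $Q\ge\sqrt\Phi$ show that $\sqrt\Phi$ changes by at most $-chQ$ in expectation. If $\Phi=0$, then $Q=0$ and these interactions vanish.

*Action of the maze on the core.* This displaces the core vectors by at most $h(11J+\Gamma)$ in expected total. Through $\sqrt\Phi$ and $\bar\psi$, it changes $P$ by at most $2L^{-1}h(11J+\Gamma)$.

Adding the three parts, the linear step changes $P$ in expectation by at most

$$-ch(J+Q/L)\le-chL^{-5}\Lambda.$$

The last inequality uses $\Lambda\le J+2\sqrt m\,Q$.

Now return to the true step. The identity

$$\psi_j-(\psi_i\cdot\psi_j)\psi_i=\psi_j-\psi_i+\tfrac12|\psi_i-\psi_j|^2\psi_i$$

and Lemma 2(i) show that it differs from the linear step by at most $Ch(D_X+\eta\Lambda)$ in expected total displacement. By Lemma 2(ii), the expected change of $\sum_i(1-\psi_i\cdot\mathbf x)$ is at most $-0.49hD_X+Ch\eta\Lambda$.

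For a large absolute constant $C'$, the function $P+C'\sum_i(1-\psi_i\cdot\mathbf x)$ therefore has expected change at most $-chL^{-5}\Lambda$. It takes values in $[0,Cm]$. Summing over $k_1\le k<k^\dagger$ gives the bound $CmL^5=CL^{12}$. ∎

**Lemma 4 (Uniform error bound).** *Let $F$ be the whole table of node vectors, the sum $Z$, or $\Phi$. Write $F^{k+1}-F^k=h_k\dot F^k+\varepsilon_k$. With probability at least $0.99$, for all three choices and all finite $k\le k'\le k^\dagger$,*

$$\Big|\sum_{j=k}^{k'-1}\varepsilon_j\Big|\le\zeta:=CL^{-4}.$$

*Proof.* Let $\hat\Lambda=\sum_{i,j}|\hat W_{ij}|\,|\psi_i-\psi_j|$. Then $\sum_i|G_i|\le\hat\Lambda\le8$ and $\mathbb E[\eta\hat\Lambda]\le Ch\Lambda$. Lemma 3 gives

$$\mathbb E\sum_{k<k^\dagger}\eta_k^2\hat\Lambda^k\le CL^{-8}.$$

Use (1), together with $\Phi=(m+1)(1-|\bar\psi|^2)$. In each case, $\varepsilon_k$ is a martingale difference plus a remainder. The martingale difference has conditional second moment at most $C\,\mathbb E[\eta_k^2\hat\Lambda^k]$, and the remainder has norm at most $C\eta_k^2\hat\Lambda^k$. Apply Doob's maximal inequality to the stopped martingale and Markov's inequality to the sum of the remainders' norms. ∎

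We use Lemma 4 through the following comparison. Suppose that a scalar sequence satisfies $f^{j+1}\le f^j+a_j(B-f^j)+\varepsilon_j$, with $a_j\in[0,1]$ and all interval sums of the $\varepsilon_j$ bounded by $\zeta$. Then

$$f^{k'}\le B+(f^k-B)_+\exp\Big(-\sum_{j=k}^{k'-1}a_j\Big)+\zeta.\tag{4}$$

To see this, unroll the recursion. The coefficients of the $\varepsilon_j$ are nondecreasing in $j$ and lie in $[0,1]$, so summation by parts bounds their contribution by $\zeta$. In all our applications, $a_j\le Cmh_j\le1$.

### A.4 Proof of Theorem 1

With probability at least $0.97$, the initialization satisfies

$$\max_s|\psi^0(s)-\mathbf x|\le\kappa,\qquad \Big|\sum_{y\in Y}\psi^0(y)^\perp\Big|\le20\sigma\sqrt m,\qquad |\psi^0(b)^\perp|\ge c_1\sigma.\tag{5}$$

The first bound follows from $|\psi^0(s)-\mathbf x|\le2\sigma|\xi_s|$ and $\Pr(|\xi_s|>4\sqrt{\log L})\le L^{-8}$. The second is Chebyshev's inequality for independent centered vectors. The third is (3).

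Work on the intersection of (5) and the event of Lemma 4. The rest of the argument is deterministic. We consider $k\le k^\dagger$ until Step 2 shows that $k^\dagger=\infty$. Part (c) follows from $|\dot\psi_s|\le11w_s$ and Lemma 4.

**Step 1: The pit crosses the sphere.** While $t_k\le L^{-2}$, part (c) shows that every vector in $X$ has moved by at most $\kappa^2$. It is therefore within $2\kappa$ of $\mathbf x$. Put $\mathbf F=\sum_{s\in X}\lambda_s\psi_s$. Lemma 1 and (5) give $\mathbf F\cdot\mathbf x\ge m/40$ and

$$|\mathbf F^\perp|\le\bar\lambda\Big|\sum_{y}\psi_y^\perp\Big|+2\kappa\sum_y|\lambda_y-\bar\lambda|+9L\le C\kappa^2m.$$

For $f=v\cdot\mathbf x$, we have

$$\dot f=(\mathbf F\cdot\mathbf x)\,|v^\perp|^2-f\,\mathbf F^\perp\cdot v^\perp.$$

If $|f|\le f^\star$, then $|v^\perp|\ge c_1\sigma/2$. Since $\kappa^2\le64c_0\sigma$, it follows that $\dot f\ge c\sigma^2m$.

Initially $f^0\ge-f^\star+c\sigma^2$, by (5). Suppose that $t_j\le L^{-2}$ and $|f^j|\le f^\star$ for all $j<k$. Then

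$$f^k\ge f^0+c\sigma^2m\,t_k-\zeta.$$

This implies $f^k>-f^\star$ and $t_k\le C/(\sigma^2m)\le L^{-2}$. By induction, $t_k\le L^{-2}$ for all $k\le k_1$, so the first stopping condition never occurs.

If $k_1=\infty$, the theorem follows with $\mathbf x^\star=\mathbf x$, since (b) is vacuous. Otherwise, at $k_1$ all nodes are within $2\kappa$ of $\mathbf x$, and $|Z^\perp|\le C\kappa^2m$.

**Step 2: The nodes remain near $\mathbf x$.** Let $\beta_i=1-\psi_i\cdot\mathbf x$ and $k\ge k_1$. By Lemma 2(ii), $\dot Z\cdot\mathbf x\ge0$ before $k^\dagger$. Lemma 4 then gives $\sum_i\beta_i\le C\kappa^2m$. Since $\sum_s\lambda_s\ge m/20$, Lemma 2(iii) gives

$$\dot\beta_b\le\Big(\sum_s\lambda_s\Big)(C\kappa^2-\beta_b).$$

By (4), we can choose $B=C\kappa^2$ such that $\beta_b\le B/4$ throughout and $\beta_s^{k_1}\le B/2$ for all $s\in X$.

Suppose inductively that all $\beta_s\le B$. Put $a_s=\sum_{j\in X}A_{sj}$, which is at most $40\lambda_s$. Lemma 2(iii) gives

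$$\dot\beta_s\le\lambda_s(B/2-\beta_s)+a_s(B-\beta_s)\le(\lambda_s+a_s)\Big(\frac{81}{82}B-\beta_s\Big).$$

By (4), the next value is at most $\frac{81}{82}B+\zeta\le B$. Thus every node stays within $C\kappa$ of $\mathbf x$, and $k^\dagger=\infty$. Since $|\mathbf z-\mathbf x|\le\kappa$, this proves (a).

**Step 3: The core contracts.** We have $\dot\Phi=-2\bar\psi\cdot\sum_{i\in\text{core}}\dot\psi_i$. Interactions within the core contribute $-2I_Y\cdot\bar\psi\le-0.98D_Y$. The force that the maze exerts on node $i$ is orthogonal to $\psi_i$. Its inner product with $\bar\psi$ therefore has absolute value at most $\rho_i\sum_{s\in M}U_{si}$. By (2),

$$\dot\Phi\le-cQ^2+CL^{-2}Q\le-c\Phi+CL^{-4}.$$

By (4), there is $t^\star=\Theta(\log L)$ such that $\Phi^k\le CL^{-4}$ whenever $t_k\ge t^\star$. Let $k_2$ be the first such $k$. If there is none, (b) is vacuous for $T^\star\ge t^\star$, and we take $\mathbf x^\star=\mathbf x$.

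**Step 4: The core does not drift.** Let $\mathbf a$ be a unit vector within $C\kappa$ of $\mathbf x$. Lemma 2(ii) gives $|\dot Z|\le3\dot Z\cdot\mathbf a$. Hence, for $k'\ge k\ge k_1$,

$$|Z^{k'}-Z^k|\le3(Z^{k'}-Z^k)\cdot\mathbf a+4\zeta\le3\sum_i(1-\psi_i^k\cdot\mathbf a)+4\zeta.\tag{6}$$

Define $\mathbf x^\star=\bar\psi^{k_2}/|\bar\psi^{k_2}|$, and note that $|Z-(m+1)\bar\psi|\le L$ at all times. Applying (6) with $\mathbf a=\mathbf x$ and $k=k_1$ gives $|(Z^{k_2})^\perp|\le C\kappa^2m$. Therefore $|\mathbf x^\star-\mathbf x|\le C\kappa^2$.

Next apply (6) with $\mathbf a=\mathbf x^\star$ and $k=k_2$. The sum on the right is at most $\Phi^{k_2}+2L$. Thus $\bar\psi$ stays within $CL/m$ of $\mathbf x^\star$ from $k_2$ on. By Step 3, every core vector stays within $CL^{-2}$ of $\mathbf x^\star$. This proves the claims in (b) about the slide and the pit.

**Step 5: Exposed maze states join the core.** Now let $\beta_i=1-\psi_i\cdot\mathbf x^\star$, $k\ge k_2$, and $s\in M$. Core nodes have $\beta_j\le CL^{-4}$, and $\sum_{j\in M}U_{sj}\le2L^{-5}w_s$. Lemma 2(iii) gives

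$$\dot\beta_s\le\frac{w_s}{25}\,(CL^{-4}-\beta_s).$$

By (4), $\beta_s\le CL^{-4}$ once $s$ has gained exposure $100\log L$ after $k_2$. Its exposure at $k_2$ is at most $t^\star+1$. Taking $T^\star=t^\star+1+100\log L$ completes the proof. ∎

### A.5 Proof of Theorem 2

**The lock.** Let $\delta=c_2\sigma^2/d$, where $c_2$ is a small absolute constant specified below. Since $\delta\ge c_2L^{-1/2}$, Theorem 1(c) provides $\theta=c\delta$ such that

$$T^k(s)\le\theta\quad\Longrightarrow\quad|u^k(s)-u^0(s)|\le\delta/2.\tag{7}$$

Set

$$K=\lceil T^\star/\theta\rceil,\qquad n=\Big\lfloor\frac L{8K}\Big\rfloor=\Theta\Big(\frac{\sigma^2L}{d\log L}\Big),\qquad \ell=n(K+2).$$

Split the levels $1,\dots,\ell$ into consecutive blocks $\mathcal B_0,\dots,\mathcal B_{K+1}$ of size $n$. The start state is $q_0$. At level $i$ the agent is in $q_{i-1}$, and one action advances it to $q_i$. The other action depends on the block:

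- In $\mathcal B_0$ and $\mathcal B_{K+1}$, it leads directly to $y_1$.
- In the middle blocks $\mathcal B_1,\dots,\mathcal B_K$, it leads to a side state $o_i$, from which both actions lead to $y_1$.

Both actions at $q_\ell$ lead to $g$. The maze has $1+2n(K+1)\le L$ states, and the goal is $\ell+1\le L$ steps from the start.

**Initial similarities.** With probability at least $0.99$, $|\mathbf z-\mathbf x|\le20\sigma$. Condition on such a $\mathbf z$. The values $u^0(s)$ for $s\in M$ are then independent and identically distributed. We claim that, with conditional probability at least $0.99$:

- **(P1)** Every middle block has at least $n/4$ levels with $u^0(o_i)\ge u^0(q_i)+\delta$.
- **(P2)** Some level $i^\star\in\mathcal B_{K+1}$ has $u^0(q_{i^\star})\le\mathbf x\cdot\mathbf z-c_1^2\sigma^2/4$.

For (P1), write $u^0(s)=a/\sqrt{a^2+r}$. Here $a=(\mathbf x+\sigma\xi_s)\cdot\mathbf z$, and $r$ is the squared norm of the component of $\mathbf x+\sigma\xi_s$ orthogonal to $\mathbf z$. Condition on all coordinates of $\xi_s$ except one orthogonal to $\mathbf z$. Then $a$ is fixed, and $r$ is a constant plus the square of a Gaussian with variance $\sigma^2/d$. Thus $r$ falls in a given interval of length $t$ with probability at most $\sqrt{td}/\sigma$.

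Except with probability $16\sigma^2$, we have $\sigma|\xi_s|\le1/4$. In that case $a\in[1/2,3/2]$ and $r\le1/4$, where $|\partial u^0/\partial r|\ge c$. Consequently

$$\Pr\big(|u^0(o_i)-u^0(q_i)|\le\delta\big)\le16\sigma^2+C\sqrt{\delta d}/\sigma\le1/3$$

for small $c_2$. By symmetry, each middle level independently satisfies the inequality in (P1) with probability at least $1/3$.

For (P2), write

$$u^0(s)=(\psi^0(s)\cdot\mathbf x)(\mathbf x\cdot\mathbf z)+\psi^0(s)^\perp\cdot\mathbf z^\perp.$$

By symmetry, the last term is nonpositive with probability at least $1/2$. By (3), $\psi^0(s)\cdot\mathbf x\le1-c_1^2\sigma^2/2$ with probability at least $0.99$. Since $\mathbf x\cdot\mathbf z\ge1/2$, each level satisfies the inequality in (P2) with probability at least $0.49$.

Hoeffding's inequality bounds the total failure probability by $Ke^{-n/72}+0.51^n$. This is below $0.01$ because $K\le L$ and $n\ge c\sqrt L/\log L$.

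**Two unlikely kinds of episode.** Let $C_1$ be twice the constant in Theorem 1(b). Call an episode *exceptional* if one of the following holds for the table that it uses.

- **(E1)** It crosses a middle block in which at least $n/4$ levels have $u(o_i)\ge u(q_i)$.
- **(E2)** All $i\in\mathcal B_0$ satisfy $u(q_i)\le u(y_1)+C_1L^{-2}$, and the episode reaches some $q_i$ with $i\in\mathcal B_{K+1}$ and $u(q_i)\le u(y_1)-c_1^2\sigma^2/8$.

Fix any table and any temperature. Event (E1) requires crossing the first such block, which has probability at most $2^{-n/4}$.

For (E2), there are two cases. If $\tau\ge L^{-2}$, the episode crosses $\mathcal B_0$ with probability at most $(1+e^{-C_1})^{-n}$. If $\tau<L^{-2}$, it enters the first such $q_i$ with probability at most $\exp(-c_1^2\sigma^2L^2/8)$.

Hence, given any past, an episode is exceptional with probability at most $2e^{-cn}$.

**The goal cannot be reached without an exceptional episode.** Assume the conclusions of Theorem 1, the bound $|\mathbf z-\mathbf x|\le20\sigma$, (P1), and (P2). Every path to $g$ passes through $q_{i^\star}$. Consider the first episode that reaches $q_{i^\star}$, and suppose that neither it nor any earlier episode is exceptional.

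Let $e_j=q_{jn}$ be the state from which $\mathcal B_j$ is entered. For $i\in\mathcal B_j$, any episode that visits $q_i$ or $o_i$ also visits $e_j$. These states therefore have exposure at most $T(e_j)$. By (7) and (P1), crossing a middle block $\mathcal B_j$ while $T(e_j)\le\theta$ is exceptional.

Our episode crosses every middle block. So for each $1\le j\le K$ there is a first index $r_j$ with $T^{r_j}(e_j)>\theta$, reached before the episode starts.

The updates with index below $r_j$ use only episodes collected while $T(e_j)\le\theta$. None of those episodes crossed $\mathcal B_j$, so $T^{r_j}(e_{j+1})=0$. For $j<K$, the state $e_{j+1}$ thus gains exposure greater than $\theta$ between $r_j$ and $r_{j+1}$. Every episode that visits $e_{j+1}$ also visits $q_1,\dots,q_n$, so each of these gains at least as much. Including the interval before $r_1$, at the start of our episode we have

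$$T(q_i)\ge K\theta\ge T^\star\qquad(i\in\mathcal B_0).$$

The same bound holds for $y_1$, which every failed episode visits. Theorem 1(b) now gives the first condition of (E2). It also gives

$$u(y_1)\ge\mathbf x\cdot\mathbf z-|\mathbf x^\star-\mathbf x|\,|\mathbf z-\mathbf x|-\tfrac12|\mathbf x^\star-\mathbf x|^2-CL^{-2}\ge\mathbf x\cdot\mathbf z-\frac{c_1^2\sigma^2}8,$$

because $|\mathbf x^\star-\mathbf x|\le Cc_0\sigma$ and $c_0$ is small. The state $q_{i^\star}$ has not been visited before, so it still has its initial similarity. By (P2), our episode satisfies (E2), a contradiction.

The events assumed in this argument hold together with probability at least $0.93$. The probability of reaching $g$ within $E$ episodes is therefore at most $0.07+2Ee^{-cn}$. Taking $E=\lfloor e^{cn/2}\rfloor$ proves the theorem. ∎
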